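\documentclass{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\title{Budget-Feasible Crowd Sensing with Unknown Cartels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A crowdsourcer with a hard budget buys data from agents who are divided into cartels. It knows neither the cartels nor their costs. A cartel may share money, misreport, pose as many independent bidders, and refuse offers. We determine how much value can be bought while making honesty optimal for every cartel. For additive values, collusion costs nothing in large markets. We give a randomized mechanism in which honesty is a dominant strategy for every cartel. When costs add up across agents and each cartel's market share vanishes, it obtains a fraction of the optimum that tends to $1-1/e$, which is the best possible even without collusion. For monotone submodular values, we prove that no constant fraction is possible with these incentives. The obstacle is the mere possibility of a dominant cartel. If honesty is required only of cartels that can supply at most $K$ times as much as all other bidders, then the optimal approximation ratio, against the optimum without the strongest cartel, is $\Theta(1+\sqrt{\log K})$. For XOS values the loss is polynomial already at $K=1$. Our lower bounds use the right to refuse offers, and we do not restrict running time.
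\end{abstract}

\section{Introduction}

In vehicular crowd sensing, a crowdsourcer pays drivers to take measurements along their routes. Drivers state their prices, the crowdsourcer makes offers within a fixed budget, and the drivers accept or refuse. Drivers also talk to one another, and many vehicles may belong to one fleet. Bids that look independent can therefore come from a single cartel. How much data can the crowdsourcer buy when it cannot tell who is colluding with whom?

\citet{xu} posed this problem. Their mechanism breaks ties by a fixed order of the agents, and they show that it has zero regret when all agents have the same threshold price. Their agents maximize individual earnings, may know one another's thresholds, and play a perfect cooperative equilibrium. For unequal thresholds they give a negative result on honesty and a bound on regret. The theory of budget-feasible mechanisms \citep{singer} handles arbitrary private costs, and gives constant approximations for additive, submodular and XOS values \citep{bei}. For additive values in large markets, the optimal fraction is $1-1/e$ \citep{agn}. These guarantees assume independent sellers. Clock auctions \citep{balkanski} resist groups in which every member must gain without side payments. \citet{nps} allow sellers to own several items and obtain constant approximations up to XOS values, against a benchmark that discounts a monopolist. They assume that ownership is public, which in our terms means that the cartels are known.

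Unknown cartels with side payments are harder. When agents bid individually, resistance to such cartels essentially forces posted prices \citep{gh}. \citet{cm} get around this in single-good auctions by letting bidders report their coalitions, and we adopt their idea. A cartel must then have no reason to split into several bidders. This is a form of false-name-proofness \citep{ysm}, with bid withdrawal as in \citet{gc}. False identities have recently been studied for clinching auctions \citep{zhang} and for procuring a divisible job \citep{gnr}. We know of no earlier constant approximation for budget-feasible procurement in which honesty is dominant for unknown cartels with side payments.

In this paper, we settle the problem for three standard classes of values.
\begin{itemize}
\item \emph{Additive values}, which include the count of data points used by \citet{xu}. Honesty can be made dominant for every cartel. If cartels have vanishing market share and costs add up across agents, the mechanism attains the optimal collusion-free fraction $1-1/e$ (Theorem~\ref{thm:add}).
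\item \emph{Monotone submodular values}, which describe overlapping measurements. No constant fraction is compatible with dominant strategies for all cartels (Theorem~\ref{thm:lower}). Suppose that we exempt cartels that can supply more than $K$ times as much as everyone else. The optimal ratio against the optimum without the strongest cartel is then $\Theta(1+\sqrt{\log K})$ (Theorems~\ref{thm:lower}--\ref{thm:all}). In particular, it is constant for every fixed $K$.
\item \emph{XOS values}. Even for $K=1$, the ratio is $\Omega(M^{1/3})$ with $M$ agents (Theorem~\ref{thm:xos}).
\end{itemize}
The negative results use the agents' right to refuse offers, which is part of the protocol of \citet{xu}. The positive results hold with or without that right. All results concern incentives, and we make no claim of polynomial running time.

Section~\ref{sec:problem} sets up the model. Section~\ref{sec:main} gives the mechanisms and their guarantees, and Section~\ref{sec:disc} discusses what remains open. All proofs are in the appendices.

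\section{Problem formulation}\label{sec:problem}

There are $M$ agents, numbered $1,\dots,M$. Agent $i$ has a finite public set $E_i$ of tasks, such as the rounds in which it can work or the routes it can drive. These sets are disjoint, and we write $E_G=\bigcup_{i\in G}E_i$. We scale money so that the budget is $1$.

The agents are partitioned into \emph{cartels}, and an independent agent is a cartel of size one. Cartel $C$ has an arbitrary cost function $c_C:2^{E_C}\to[0,\infty]$ with $c_C(\emptyset)=0$. Costs are \emph{separable} if $c_C(T)=\sum_{i\in C}c_i(T\cap E_i)$ for some cost functions $c_i$ of the individual agents. The partition and the costs together form a \emph{market} $c$, which the crowdsourcer does not know.

A \emph{bid} consists of a group $G$ of agents and a cost function $b_G$ on $E_G$. It needs the consent of all members of $G$. A \emph{profile} $b$ is a collection of bids by disjoint groups, and $b_{-G}$ is the profile without $G$. A \emph{mechanism} makes an offer $(T_G,p_G)$ to each group, where $T_G\subseteq E_G$. For every outcome of its coins, it must satisfy
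\[
p_G\ge b_G(T_G)\quad\text{for all }G,\qquad \sum_G p_G\le 1 .
\]
A group that accepts performs $T_G$ and receives $p_G$. A group that refuses does nothing and receives nothing.

\subsection{Objective of the crowdsourcer}

The crowdsourcer has a public monotone value function $v$ on sets of tasks, with $v(\emptyset)=0$. Write $v(T\mid S)=v(S\cup T)-v(S)$. The function is \emph{submodular} if $v(T\mid S)$ is nonincreasing in $S$, and \emph{XOS} if it is a maximum of nonnegative additive functions. Both kinds are subadditive.

A set $S$ of the bidders' tasks is \emph{affordable} under $b$ if $\sum_G b_G(S\cap E_G)\le1$. Let $\OPT(b)$ be the largest value of an affordable set. Thus $\OPT(b_G)$ is the most that $G$ alone can supply within the budget. For a market $c$ with $\OPT:=\OPT(c)>0$, define
\[
\theta:=\max_C\frac{\OPT(c_C)}{\OPT},\qquad \OPT^-:=\min_C\OPT(c_{-C}).
\]
We call $\theta$ the \emph{largest share}. Subadditivity gives $\OPT^-\ge(1-\theta)\OPT$.

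Against a monopolist no constant fraction of $\OPT$ is attainable, even with known cartels and additive values \citep{chan,nps}. We therefore compare with $\OPT$ when $\theta$ is small, and with $\OPT^-$ in general. The latter is at least the benchmark of \citet{nps}, which is the maximum of $\min_C v(S\setminus E_C)$ over affordable sets $S$.

\subsection{Objective of agents}

Members of a cartel can pay one another. The cartel therefore maximizes its \emph{profit}, which is its total payment minus the true cost of all the tasks it performs. This differs from the earnings objective of \citet{xu}: we treat an agent's threshold as a cost, as is standard for budget-feasible mechanisms. With that change, their setting is the case in which each agent has one task per round, $v(S)=|S|$, and $c_i(T)$ is $|T|$ times the threshold of agent $i$.

\subsection{Equilibrium of colluding agents}

A cartel is \emph{honest} if it submits the single bid $(C,c_C)$ and accepts its offer. It may instead form any disjoint groups from its members, submit any bids for them, and accept any subset of the resulting offers.

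\begin{definition}
A mechanism is \emph{cartel-proof} if honesty maximizes the profit of $C$ for every cartel $C$, every cost function $c_C$, and every profile $b$ of bids by agents outside $C$. For $K\ge1$, it is \emph{$K$-cartel-proof} if this holds whenever $\OPT(c_C)\le K\cdot\OPT(b)$.
\end{definition}

Under a cartel-proof mechanism, honesty is a dominant strategy. Under a $1$-cartel-proof mechanism, honesty is an ex post equilibrium in every market with $\theta\le1/2$. The budget is respected in all cases, whatever the bids.

A randomized mechanism has one of these properties \emph{universally} if it has it for every outcome of the coins. It has the property \emph{in expectation} if honesty maximizes expected profit when bids are placed before the coins are tossed. Our mechanisms satisfy the stronger notion, and our lower bounds apply to the weaker one. The value that a mechanism \emph{obtains} in a market is $\E\,v(\bigcup_C T_C)$ under honest play.

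\section{Main results}\label{sec:main}

\subsection{The Residual Mechanism}

Let $v$ be additive. Imagine a clock that slowly raises the price of a unit of value until the supply exhausts the budget. A cartel could withhold supply in order to keep the clock running. Our mechanism carries out this manipulation on the cartel's behalf. Each group may stop its own copy of the clock at any time, and may then claim up to the part of the budget that the others would leave unspent. Letting each bidder choose among residual quantities is an idea from the false-name-proof multi-unit auction of \citet{iyt}, which builds on the clinching auction of \citet{ausubel}.

Different groups stop at different times, yet their claims fit in one budget. The remaining danger is that every group withholds a great deal to gain a slightly higher price. To prevent this, prices rise in steps, one group at a time, in a fixed order like that of \citet{xu}. Most of the supply then comes from groups that cannot affect their own price. A group takes the position of its earliest member, so splitting never moves anyone forward.

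\begin{algo}[Residual Mechanism]\label{alg:res}
The parameters are $\varepsilon>0$ and multipliers $\xi_1,\dots,\xi_M\ge0$. Let the \emph{weight} of a set be $w(T)=\sum_i\xi_i\,v(T\cap E_i)$. Break ties between sets in favor of smaller weight, and then by a fixed order.
\begin{enumerate}
\item At time $t\in\mathbb Z$, the \emph{rate} of group $G$ is $r_G(t)=(1+\varepsilon)^{\lfloor (t-\min G)/M\rfloor}$.
\item Let $D_G(t)$ maximize $r_G(t)w(T)-b_G(T)$ over $T\subseteq E_G$ with $b_G(T)\le1$. Put $m_G(t)=r_G(t)\,w(D_G(t))$.
\item For $T\subseteq E_G$, let
\[
P_G(T)=\max_{t\in\mathbb Z}\ \min\Big\{r_G(t)\,w(T),\ 1-\sum_{H\ne G}m_H(t)\Big\}.
\]
\item Offer $G$ the set $T_G$ that maximizes $P_G(T)-b_G(T)$, with payment $p_G=P_G(T_G)$.
\end{enumerate}
\end{algo}

\subsection{Optimality with additive values}

\begin{theorem}\label{thm:add}
Let $v$ be additive and $0<\varepsilon\le1/10$. For every choice of multipliers, the Residual Mechanism respects the budget and is cartel-proof. In every market with $\theta\le\varepsilon^5$, the following hold with absolute implied constants.
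\begin{enumerate}
\item[(a)] If costs are separable and the $\xi_i$ are independent with density $1/(e-x)$ on $[0,e-1]$, it obtains at least $(1-1/e-O(\varepsilon))\,\OPT$.
\item[(b)] If costs are arbitrary and all $\xi_i=1$, it obtains at least $(1/2-O(\varepsilon))\,\OPT$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:add}. The density in part (a) comes from the allocation rule $\ln(e-x)$ of \citet{agn}. In their Section~6, they prove that no truthful, individually rational, budget-feasible mechanism, even a randomized one, guarantees more than $1-1/e$ for additive values and independent single-task agents as $\theta\to0$. Part (a) is therefore optimal. In large markets with separable costs, protection against all cartels does not reduce the worst-case guarantee.

\subsection{Tight bounds with submodular values}

Two vehicles that pass the same place at the same time collect the same data. We show that this overlap changes the answer.

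\subsubsection{Suboptimality of any mechanism}

A \emph{coverage} function assigns a finite set of points to each task, and $v(S)$ is proportional to the number of points covered by $S$. Coverage functions are submodular.

\begin{theorem}\label{thm:lower}
Let $L\ge1$ be an integer and $K\ge e^{72L^2}$. There is a coverage function for which no mechanism that is $K$-cartel-proof in expectation obtains $\OPT/L$ in every market with $\theta\le1/L$. This holds even if all costs and bids are separable.
\end{theorem}

Thus no cartel-proof mechanism guarantees a constant fraction for all coverage functions, under any fixed bound on the largest share. The theorem asks for value only in markets where every cartel is small. The loss there is caused by the incentives that would have to be given to a dominant cartel.

The proof, in Appendix~\ref{app:lower}, lets one cartel absorb small rivals one at a time. The $j$th rival can use idle members to stage a large market in which its route must sometimes be bought. It must therefore be paid $\Omega(1/(L^2j))$, and the growing cartel inherits this payment. The rivals drive along lines of a finite plane. Any two overlap very little, but their total value is bounded. Their payments form a harmonic series that exceeds the budget.

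\subsubsection{The Ledger Mechanism}

If $\OPT$ were known, we could approach the groups in order and pay each for its marginal value. Earlier mechanisms estimate $\OPT$ from a random sample of the bidders \citep{bei,nps}, but an unknown cartel can place members in the sample. We instead give each group a \emph{level}, which is an estimate of $\OPT$ computed from all the other bids. This raises two difficulties.

First, a group can change the level of an earlier group, and so change what that group covers. We remove this influence by recording in \emph{ledgers} what each group would choose at every level that it might receive. Later groups are paid only for value beyond the ledgers.

Second, the parts of a cartel may receive different levels, so an honest group must be paid at all levels above its own. We space the levels by a factor $2^L$, cap the payment per level at $O(1/L)$, and add one bonus that compensates for the caps. A group with $K$ times the supply of the others spans about $(\log K)/L$ levels. The budget therefore holds when $L^2\ge\log_2K$.

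Formally, let $L=\max\{9,\lceil\sqrt{\log_2K}\,\rceil\}$ and $\rho=2^L$. Draw $U$ uniformly from $\{0,\dots,L-1\}$, and put $W_k=2^U\rho^k$ for $k\in\mathbb Z$. For a sequence of sets $\mathbf S=(S^l)_{l\in\mathbb Z}$, define
\begin{align*}
f_l(T\mid S)&=\frac{\min\{v(S\cup T),W_l\}-\min\{v(S),W_l\}}{W_l},\\
\Pi_k(T;\mathbf S)&=\frac25\cdot\mathbf 1\Big\{v(T)>\frac{2W_k}{L}\Big\}+\frac15\sum_{l\ge k}\min\Big\{f_l(T\mid S^l),\frac2L\Big\}.
\end{align*}
The first term of $\Pi_k$ is the \emph{bonus}. For a profile $b$, let
\[
\tau(b)=\max\Big\{\frac{\OPT(b)}{16},\ L\max_H\OPT(b_H)\Big\},
\]
with $\tau=0$ for the empty profile. Adding bids cannot decrease $\tau$.

\begin{algo}[Ledger Mechanism]\label{alg:led}
Process the groups $G$ in increasing order of $\min G$. Let $b_{<G}$ denote the bids that precede $G$.
\begin{enumerate}
\item Call level $k$ \emph{plausible} for $G$ if $W_k\ge\tau(b_{<G})$ and $0<\OPT(b_G)\le16KW_k$.
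\item Let the ledger $S_G^l$ be the union of the sets $T_{H,k}$ over all earlier groups $H$ and all levels $k\le l$ plausible for $H$. Write $\mathbf S_G=(S_G^l)_l$.
\item For each plausible $k$, let $T_{G,k}$ maximize $\Pi_k(T;\mathbf S_G)-b_G(T)$ over $T\subseteq E_G$ with $b_G(T)\le1$. Break ties by a fixed order.
\item Say that $G$ is \emph{served} if $0<\OPT(b_G)\le K\cdot\OPT(b_{-G})$. In that case let $k_G$ be the least $k$ with $W_k\ge\tau(b_{-G})$, which is a plausible level. Offer $T_G=T_{G,k_G}$ with payment $p_G=\Pi_{k_G}(T_G;\mathbf S_G)$. If $G$ is not served, offer $(\emptyset,0)$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:sub}
Let $v$ be monotone submodular and $K\ge1$. The Ledger Mechanism respects the budget and is universally $K$-cartel-proof. It obtains at least $\OPT/(64L)$ in every market with $\theta\le1/(128L)$, where $L=\max\{9,\lceil\sqrt{\log_2K}\,\rceil\}$.
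\end{theorem}

The proof is in Appendix~\ref{app:sub}. It allows arbitrary cost functions.

\subsection{Markets with large cartels}

The bound on the largest share can be removed by sometimes awarding the whole budget to one group.

\begin{theorem}\label{thm:all}
The following guarantees hold in every market, with arbitrary costs.
\begin{enumerate}
\item[(a)] For additive $v$, a universally cartel-proof mechanism obtains $\Omega(\OPT^-)$.
\item[(b)] For monotone submodular $v$, a universally $K$-cartel-proof mechanism obtains $\Omega\big(\OPT^-/(1+\sqrt{\log K})\big)$. In the worst case over $v$, this is optimal up to a constant factor among mechanisms that are $K$-cartel-proof in expectation.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:all}. The mechanism in part (b) chooses between two branches by a coin that can be announced before bidding. In every market, the value counted in the proof comes from a branch in which honesty is an equilibrium for \emph{all} cartels. The guarantee thus does not depend on the goodwill of a dominant cartel.

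\subsection{Impossibility with XOS values}

With known cartels, XOS values admit a constant approximation when the largest share is at most $1/2$ \citep{nps}. With unknown cartels they do not.

\begin{theorem}\label{thm:xos}
For every integer $L\ge1$, there is an XOS function on at most $10L^3$ single-task agents for which no mechanism that is $1$-cartel-proof in expectation obtains $\OPT/L$ in every market with $\theta\le1/L$. This holds even if all costs and bids are separable.
\end{theorem}

The proof is in Appendix~\ref{app:xos}.

\section{Discussion}\label{sec:disc}

The cost of hidden collusion depends on how the crowdsourcer values data. When values and costs add up, a large market loses nothing in the worst case. When measurements overlap, a constant fraction survives if we limit the dominance of the cartels that must be kept honest, and it does not survive otherwise. With XOS values even that limit is not enough. Both mechanisms use a fixed order of the agents, which supports the observation of \citet{xu} that a deliberate bias helps against collusion.

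We have treated the cartels as given. Our mechanisms make it safe for a cartel to reveal itself, and they do not discourage cartels from forming. Three questions remain open. Do Theorems~\ref{thm:lower} and~\ref{thm:xos} hold when offers cannot be refused? Is $1/2$ optimal for additive values with nonseparable costs? Can the guarantees be achieved in polynomial time for natural classes of costs?

\appendix

\section{Proof of Theorem~\ref{thm:add}}\label{app:add}

The weight of $D_G(t)$ is nondecreasing in the rate, as one sees by adding the optimality inequalities for two rates. Hence $m_G$ is nondecreasing, and it grows by a factor of at least $1+\varepsilon$ whenever the rate of $G$ rises. Also $m_G(t)\to0$ as $t\to-\infty$. It follows that the maximum defining $P_G(T)$ is attained, that $0\le P_G(T)\le1$, and that $P_G(\emptyset)=0$. In particular, $b_G(T_G)\le p_G\le1$. Let $t_G$ be a time that attains the maximum for $T_G$.

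\subsection*{Budget and incentives}

\begin{lemma}\label{lem:res}
For every nonempty family $\F$ of bidding groups, there is a time $t$ with
\[
\sum_{G\in\F}p_G\le\min\Big\{\sum_{G\in\F}r_G(t)w(T_G),\ 1-\sum_{H\notin\F}m_H(t)\Big\}.
\]
\end{lemma}

\begin{proof}
We first show that $p_G\le m_G(t_G)$. Put $r=r_G(t_G)$ and $D=D_G(t_G)$, and suppose that $p_G>rw(D)$. Then $w(T_G)>w(D)$. The residual budget at time $t_G$ also exceeds $rw(D)$, so $P_G(D)\ge rw(D)$. Therefore
\[
P_G(D)-b_G(D)\ge rw(D)-b_G(D)\ge rw(T_G)-b_G(T_G)\ge p_G-b_G(T_G),
\]
which contradicts the tie-breaking rule for $T_G$.

Now choose $G^*\in\F$ with the latest time $t=t_{G^*}$. Every $G\in\F$ has $p_G\le r_G(t)w(T_G)$, which gives the first bound. For the second, add the inequality $p_{G^*}\le1-\sum_{H\ne G^*}m_H(t)$ to the inequalities $p_G\le m_G(t_G)\le m_G(t)$ for the other groups in $\F$.
\end{proof}

Taking $\F$ to be all groups proves that the budget is respected. Next suppose that a cartel $C$ deviates. Let $\F$ be its groups that accept, and let $T=\bigcup_{G\in\F}T_G$. Each $G\in\F$ has $r_G(t)\le r_C(t)$, because $\min G\ge\min C$. For an outside group $H$, the function $m_H$ depends only on the bid of $H$. Lemma~\ref{lem:res} thus gives $\sum_{G\in\F}p_G\le P_C(T)$, where $P_C$ is the price function that $C$ faces when honest. The deviation earns at most $P_C(T)-c_C(T)$, and honesty earns the maximum of this expression.

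\subsection*{Value}

Let $a=e-1$ in case (a) and $a=1$ in case (b). In both cases $\xi_i\le a\le2$ and $\E\xi_i=1$. We show that the mechanism obtains $(a/(a+1)-O(\varepsilon))\OPT$. Put $\delta=\varepsilon^2$, and note that $6\theta\le\delta/2$.

\paragraph{Step 1: the times at which the budget binds.}
Write $\mu_C(t)=\E m_C(t)$ and $\mu(t)=\sum_C\mu_C(t)$. Let $\underline r(t)=(1+\varepsilon)^{\lfloor t/M\rfloor-1}$. All rates at times $t$ and $t+1$ lie in $[\underline r(t),(1+\varepsilon)\underline r(t)]$. Comparing each $D_C(t)$ with the part of an optimal set owned by $C$ gives $\mu(t)\ge\underline r(t)\OPT-1$.

Let $t_1$ be the last time with $\mu(t_1)\le1-\delta$, and let $t_2$ be the first time with $\mu(t_2)\ge1+\delta$. The preceding bound at time $t_2-1$ shows that all rates up to time $t_2$ are at most $3/\OPT$. Hence $m_C(t)\le6\theta$ for all $t\le t_2$. At most one group changes its rate at each tick, so
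\begin{equation}\label{eq:window}
\mu(t_1)\ge1-2\delta,\qquad \mu(t_2)\le1+2\delta.
\end{equation}
For fixed $t\le t_2$, the variables $m_C(t)$ are independent, and their sum has variance at most $6\theta\mu(t)\le12\theta$. By Chebyshev's inequality, the event
\[
\mathcal A=\Big\{\sum_Cm_C(t_1)\le1\ \text{ and }\ \sum_Cm_C(t_2)\ge1+\delta/2\Big\}
\]
fails with probability at most $60\theta/\delta^2\le60\varepsilon$.

\paragraph{Step 2: the supply at time $t_1$.}
Let $y_C=\E\,v(D_C(t_1))$ and $u_C(\lambda)=\max\{\lambda v(T)-c_C(T):c_C(T)\le1\}$.

\begin{lemma}\label{lem:agn}
Let $r=r_C(t_1)$. Almost surely, all affordable maximizers of $rw(T)-c_C(T)$ of least weight have the same value. Moreover,
\[
\mu_C(t_1)+u_C(ar)\le(a+1)\,r\,y_C\qquad\text{and}\qquad r\,y_C\le\mu_C(t_1).
\]
\end{lemma}

\begin{proof}
In case (b) we have $w=v$, $\mu_C(t_1)=ry_C$ and $u_C(r)\le ry_C$, and the claims follow.

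In case (a), define $u_i(\lambda)$ in the same way for a single agent $i\in C$. This function is convex and piecewise linear, with $u_i(0)=0$. Outside finitely many points, its derivative $s_i(\lambda)$ equals the value of every maximizer.

Choose a maximizer for each $i\in C$ at $\lambda=r\xi_i$. Each costs at most $2r$ times its value. An affordable union of these sets has value at most $\theta\OPT$, and hence costs at most $6\theta\le1/2$. Adding the sets one at a time shows that their whole union is affordable. So the maximizers for $C$ are exactly the unions of maximizers for its members, which proves the first claim.

Put $s=\sum_{i\in C}s_i$ and $g(x)=1/(e-x)$. Then
\[
y_C=\int_0^as(rx)g(x)\,dx,\qquad \mu_C(t_1)=r\int_0^ax\,s(rx)g(x)\,dx.
\]
The identity $e\,g(x)=x\,g(x)+1$ gives $e\,r\,y_C=\mu_C(t_1)+\sum_{i\in C}u_i(ar)\ge\mu_C(t_1)+u_C(ar)$. Finally, $x$ and $s(rx)$ are both nondecreasing, so their covariance under $g$ is nonnegative. This gives $\mu_C(t_1)\ge ry_C$.
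\end{proof}

Write $y=\sum_Cy_C$ and $\underline r=\underline r(t_1)$. We have $\sum_Cu_C(a\underline r)\ge\max\{0,a\underline r\OPT-1\}$. Summing Lemma~\ref{lem:agn} and using \eqref{eq:window} yields
\[
(a+1)(1+\varepsilon)\,\underline r\,y\ \ge\ (1-2\delta)\max\{1,\ a\underline r\OPT\}.
\]
Thus $y\ge(1-O(\varepsilon))\frac a{a+1}\OPT$ and $1/\underline r=O(y)$.

\paragraph{Step 3: most of this supply is bought.}
Let $J$ be the set of cartels with $r_C(t_2)>r_C(t_1)$. This set is not random. Each $C\in J$ has $\mu_C(t_2)\ge(1+\varepsilon)\mu_C(t_1)$, so \eqref{eq:window} gives $\sum_{C\in J}\mu_C(t_1)\le4\delta/\varepsilon=4\varepsilon$. By Lemma~\ref{lem:agn}, $\sum_{C\in J}y_C\le4\varepsilon/\underline r=O(\varepsilon)y$.

Suppose that $\mathcal A$ holds and that $C\notin J$ has rate $r$ at times $t_1$ and $t_2$. From time $t_2$ on, its residual budget is at most $6\theta-\delta/2\le0$. Hence $P_C(T)\le rw(T)$ for all $T$. Equality holds for $D_C(t_1)$, as time $t_1$ shows. So $T_C$ and $D_C(t_1)$ both maximize $P_C-c_C$, and both maximize $rw-c_C$ among affordable sets. The tie-breaking rule gives them equal weight. By Lemma~\ref{lem:agn}, they almost surely have equal value.

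On $\mathcal A$, the mechanism therefore buys value at least $Y=\sum_{C\notin J}v(D_C(t_1))$. We have $\E Y\ge(1-O(\varepsilon))y$ and $\operatorname{Var}Y\le\theta\OPT\cdot\E Y$. Consequently
\[
\E[Y\mathbf 1_{\mathcal A}]\ge\Pr(\mathcal A)\,\E Y-\sqrt{\operatorname{Var}Y}\ge(1-60\varepsilon)\,\E Y-\tfrac12\sqrt\theta\,(\OPT+\E Y).
\]
This is at least $(a/(a+1)-O(\varepsilon))\OPT$ for small $\varepsilon$. For the remaining $\varepsilon$ the claim is trivial after enlarging the implied constant. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{The instance.}
By Bertrand's postulate there is a prime $q$ with $\sqrt K/2<q\le\sqrt K$. Put $m=\lfloor q^2/(8L)\rfloor$ and $\gamma=1/q^2$. Then $m\le K$ and
\begin{equation}\label{eq:mq}
m/q\ge q/(16L)>e^{36L^2}/(32L)>e^{32L^2}.
\end{equation}
The time slots are the elements of the field $\mathbb F_q$. The locations are the elements of $\mathbb F_q$ together with \emph{remote} locations $z_2,\dots,z_{q^2}$. A \emph{route} assigns a location to each slot. Every agent has one task for every route. The value $v(S)$ is $1/q$ times the number of slot--location pairs visited by $S$, so one route has value $1$. Fix distinct routes $\ell_1,\dots,\ell_m$ of the form $t\mapsto\alpha t+\beta$ over $\mathbb F_q$. Any two agree in at most one slot.

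The agents form sets $G_1,\dots,G_m$, with $|G_m|=1$ and $|G_j|=q^2(1+\sum_{h>j}|G_h|)$ for $j<m$. Each $G_j$ has one \emph{active} agent. The others are \emph{idle}, meaning that every nonempty set of tasks has infinite cost.

Suppose that a mechanism as in the theorem exists. The function $v$ is invariant under permutations of the agents, and under a separate permutation of the locations in each slot. Apply a uniformly random symmetry of this kind to the bids, run the mechanism, and undo the symmetry on the offers. This preserves all the assumed properties. We may therefore assume that the distribution of offers respects these symmetries.

For $q\le j\le m$, define a market $c^j$ with the following cartels.
\begin{itemize}
\item The cartel $C_j=G_1\cup\dots\cup G_{j-1}$. Each of its $j-1$ active agents can drive any one route at cost $0$.
\item The cartels $G_j,\dots,G_m$. The active agent of $G_h$ can drive only $\ell_h$, at cost $\gamma$.
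\end{itemize}
Every other nonempty assignment to an agent has infinite cost. All these costs are separable.

\begin{lemma}\label{lem:shill}
For $q\le j<m$, the expected payment to $G_j$ in market $c^j$ is at least $1/(32L^2j)$.
\end{lemma}

\begin{proof}
Let $N=4Lj$, so that $N\le q^2/2$. For $2\le k\le N$, let $\pi_k$ be the symmetry that exchanges the locations $\ell_j(t)$ and $z_k$ in every slot $t$. Let $\pi_1$ be the identity. The cartel $G_j$ has enough members to deviate as follows.
\begin{itemize}
\item It forms $N$ \emph{solo} bidders. The $k$th offers only the route $\pi_k(\ell_j)$, at cost $1/N$. The first is the active agent.
\item For each $h>j$ and each $2\le k\le N$, it forms a \emph{copy} of $G_h$. This is a group of $|G_h|$ agents, one of whom offers only the route $\pi_k(\ell_h)$ at cost $\gamma$, while the others are declared idle.
\item Its remaining members bid alone and are declared idle.
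\end{itemize}
The resulting profile is also the honest profile of some market. In that market the solo routes are disjoint and jointly affordable, so $\OPT\ge N$. No group can supply more than $j$, so $\theta\le1/L$. The offered tasks therefore have expected value at least $N/L=4j$.

Let $Z$ be the number of solo bidders who are offered their routes. We bound the value of the offered tasks in terms of $Z$. All non-remote locations together contribute at most $q$, and $C_j$ contributes at most $j$. The budget pays for at most $1/\gamma=q^2$ routes of copies. Each of these visits a remote location in at most one slot, so together they add at most $q$. The value is thus at most $2q+j+Z\le3j+Z$. Hence $\E Z\ge j$.

For $k\ge2$, combine $\pi_k$ with the permutation of agents that exchanges solo bidders $1$ and $k$, and exchanges each $G_h$, $h>j$, with its $k$th copy. This symmetry fixes the profile. Indeed, $C_j$ treats all routes alike, and the other solo bidders and copies visit neither $\ell_j(t)$ nor $z_k$ in any slot $t$. So all solo bidders are offered their routes with the same probability, which is at least $j/N=1/(4L)$.

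The cartel accepts only the offer to its active agent. Its expected profit is at least
\[
\frac1{4L}\Big(\frac1N-\gamma\Big)\ge\frac1{8LN}=\frac1{32L^2j}.
\]
The incentive guarantee applies to $G_j$, because it can supply value $1$ and so can the outside group $G_m$. Its honest profit, and hence its expected payment, is at least this amount.
\end{proof}

Let $V_j$ be the expected payment to $C_j$ in market $c^j$. It is also the expected profit of $C_j$. In market $c^{j+1}$, the cartel $C_{j+1}$ can supply value at most $j\le K$, and the outside groups can supply at least $1$. The incentive guarantee therefore applies to it.

This cartel can split into $C_j$ and $G_j$, bid as in $c^j$, and accept both offers. Offers have finite reported cost, so each active agent drives at most one route and the true cost is zero. Lemma~\ref{lem:shill} gives $V_{j+1}\ge V_j+1/(32L^2j)$. By \eqref{eq:mq},
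\[
V_m\ge\frac1{32L^2}\sum_{j=q}^{m-1}\frac1j\ge\frac{\ln(m/q)}{32L^2}>1,
\]
which exceeds the budget. \qed

\section{Proof of Theorem~\ref{thm:sub}}\label{app:sub}

We use the inequalities $\rho\ge512$, $\rho\ge16L$ and $K\le\rho^L$. Since $\Pi_k(\emptyset;\mathbf S)=0$, every chosen set satisfies $b_G(T_{G,k})\le\Pi_k(T_{G,k};\mathbf S_G)$. In particular, $p_G\ge b_G(T_G)$.

\subsection*{Budget and incentives}

Both properties follow from one lemma.

\begin{lemma}\label{lem:merge}
Let $\F$ be a nonempty family of served groups such that every proper subfamily is paid at most $1$ in total. Suppose that $k\le k_G$ and $S^l\subseteq S_G^l$ for all $G\in\F$ and all $l$. Then, with $T=\bigcup_{G\in\F}T_G$,
\[
\sum_{G\in\F}p_G\le\Pi_k(T;\mathbf S).
\]
\end{lemma}

\begin{proof}
For $G\in\F$, the set $T\setminus T_G$ is affordable under $b_{-G}$. The definition of $k_G$ therefore gives
\begin{equation}\label{eq:others}
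v(T\setminus T_G)\le16W_{k_G},\qquad v(T_H)\le W_{k_G}/L\quad\text{for all }H\in\F\setminus\{G\}.
\end{equation}
The function $\min\{v,W_l\}$ is monotone and submodular. The ledger $S_G^l$ contains $S^l$ and the sets $T_H$ of all earlier $H\in\F$ with $k_H\le l$. Telescoping gives, for every $l$,
\begin{equation}\label{eq:tele}
\sum_{G\in\F:\,k_G\le l}f_l(T_G\mid S_G^l)\le f_l(T\mid S^l)\le\min\{1,\ v(T)/W_l\}.
\end{equation}

\textbf{Case 1.} $v(T)\le2W_k/L$. No group earns the bonus. Also $f_l(T\mid S^l)\le2/L$ for all $l\ge k$, so no cap binds in $\Pi_k(T;\mathbf S)$. Summing \eqref{eq:tele} over $l\ge k$ proves the claim.

\textbf{Case 2.} $v(T)>2W_k/L$, and no group in $\F$ earns the bonus. Let $G\in\F$ have the lowest level. By \eqref{eq:others}, $v(T)\le17W_{k_G}$. By \eqref{eq:tele}, the total payment is at most $\frac15(1+17/(\rho-1))\le\frac25$. The bonus in $\Pi_k(T;\mathbf S)$ covers this amount.

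\textbf{Case 3.} Some $G\in\F$ earns the bonus. Then $T$ earns it at level $k$. For every other $H\in\F$, \eqref{eq:others} gives $W_{k_H}\ge Lv(T_G)>2W_{k_G}$, so $k_H>k_G$. It also gives $v(T_H)\le W_{k_G}/L$, so $H$ earns no bonus. It remains to compare the terms at each level $l\ge k_G$.

If $G$ is the only group of $\F$ with level at most $l$, then \eqref{eq:tele} shows that its capped term is at most the capped term of $T$. Otherwise some $H\ne G$ has $k_G<k_H\le l$, and \eqref{eq:others} gives
\[
v(T)\le v(T_G)+v(T\setminus T_G)\le W_l/L+16W_l/\rho\le2W_l/L.
\]
The cap then does not bind for $T$ at level $l$, and \eqref{eq:tele} again suffices.
\end{proof}

Suppose that the budget is exceeded, and take a minimal family $\F$ that is paid more than $1$. Apply Lemma~\ref{lem:merge} with all $S^l=\emptyset$ and with $k=k_G$ the lowest level in $\F$. By \eqref{eq:others} and plausibility, $v(T)\le16(K+1)W_k\le\rho^{L+1}W_k$. Bound the first $L+2$ terms of the sum in $\Pi_k$ by $2/L$, and the others by $v(T)/W_l$. This gives
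\[
\sum_{G\in\F}p_G\le\frac25+\frac15\Big(\frac{2(L+2)}L+\frac1{\rho-1}\Big)\le1,
\]
a contradiction. The budget is therefore respected on every profile, and the first hypothesis of Lemma~\ref{lem:merge} always holds.

Now let $C$ face outside bids $b$ with $\OPT(c_C)\le K\cdot\OPT(b)$. Consider a deviation with positive profit. Let $\F$ be the served groups of $C$ that accept, and let $T=\bigcup_{G\in\F}T_G$. Payments total at most $1$, so $c_C(T)\le1$. Sets of value zero are paid nothing, so $v(T)>0$. Hence $C$ is served when honest. Let $k_C$ and $\mathbf S_C$ be its level and ledgers in that case.

Each $G\in\F$ faces all the outside bids, so $k_G\ge k_C$. The outside groups that precede $C$ also precede every part of $C$. Their recorded sets depend only on their own and earlier bids, so the deviation does not change them. Thus $S_C^l\subseteq S_G^l$ for all $G\in\F$ and all $l$. By Lemma~\ref{lem:merge}, the deviation earns at most $\Pi_{k_C}(T;\mathbf S_C)-c_C(T)$. Honesty earns the maximum of this expression over all sets of cost at most $1$. Since honest profit is always nonnegative, the mechanism is $K$-cartel-proof for every $U$.

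\subsection*{Value}

Let all cartels be honest, with $\theta\le1/(128L)$. The interval $[\OPT/16,\OPT/8)$ contains exactly one integer power of two, which we call $W$. With probability $1/L$ we have $W=W_h$ for some $h$. We show that the value bought is then at least $W/4\ge\OPT/64$.

Every cartel satisfies
\begin{equation}\label{eq:small}
\OPT(c_C)\le\frac W{8L},\qquad \frac W\rho<\frac{\OPT}{32}\le\tau(c_{-C})\le W.
\end{equation}
Cartels with $\OPT(c_C)=0$ contribute nothing and record nothing, so we ignore them. All others are served, since $\theta\le1/2$, and their level is $h$.

Let $A$ be the set of tasks bought. Let $R$ be the union of all recorded sets $T_{C,k}$ with $k<h$, and put $S=A\cup R$. Every ledger $S_C^h$ is contained in $S$. By subadditivity, it suffices to prove that $v(R)\le W/4$ and $v(S)>W/2$.

\paragraph{The lower levels record little value.}
Fix $k<h$, and let $H_1,\dots,H_s$ be the cartels, in order, for which $k$ is plausible. Suppose that $s\ge1$. Because $k$ is plausible for $H_s$, any affordable set of tasks of $H_1,\dots,H_{s-1}$ has value at most $16W_k$. For the same reason, each of these cartels can supply at most $W_k/L$, so none of them earns the bonus at level $k$.

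Let $R_i=T_{H_1,k}\cup\dots\cup T_{H_i,k}$, with $R_0=\emptyset$. We show by induction that $R_i$ is affordable for $i<s$. If $R_{i-1}$ is affordable, then $v(R_i)\le17W_k$. The cost of each recorded set is at most its price under $\Pi_k$. Telescoping as in \eqref{eq:tele}, the cost of $R_i$ is at most
\[
\frac15\sum_{l\ge k}\min\{1,\ 17W_k/W_l\}\le\frac25 .
\]
This completes the induction, and so $v(R_{s-1})\le16W_k$.

By \eqref{eq:small} and plausibility, the last set $T_{H_s,k}$ has value at most $\min\{W/(8L),\,16KW_k\}$. Use the first bound for the $L$ levels just below $h$. For all lower levels, use the second bound and $KW_k\le W_{k+L}$. Summing over $k<h$ gives
\[
v(R)\le\frac{16W}{\rho-1}+\frac W8+\frac{16W}{\rho-1}\le\frac W4.
\]

\paragraph{The ledger at level $h$ has large value.}
Suppose that $v(S)\le W/2$. Let $O$ be an optimal affordable set, and let $O_C=O\cap E_C$. By \eqref{eq:small}, neither the truncation at $W$ nor the cap $2/L$ affects the term of $O_C$ at level $h$. Hence
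\[
\Pi_h(O_C;\mathbf S_C)\ge\frac{v(O_C\mid S_C^h)}{5W}\ge\frac{v(O_C\mid S)}{5W}.
\]
The set $T_C$ earns no bonus, and $S_C^l\supseteq S_C^h$ for $l\ge h$. Hence
\[
\Pi_h(T_C;\mathbf S_C)\le\frac15\sum_{l\ge h}\frac{v(T_C\mid S_C^h)}{W_l}\le\frac{2\,v(T_C\mid S_C^h)}{5W}.
\]
The optimality of $T_C$ now gives $2v(T_C\mid S_C^h)\ge v(O_C\mid S)-5Wc_C(O_C)$. Summing over $C$ and using submodularity,
\[
2v(S)\ge2v(A)\ge v(O\mid S)-5W\ge\OPT-v(S)-5W.
\]
So $\OPT\le6.5\,W$, which contradicts $W<\OPT/8$. \qed

\section{Proof of Theorem~\ref{thm:all}}\label{app:all}

We adapt the mechanism \textsc{2ndOpt} of \citet{nps}. Fix $\theta_0\in(0,1)$. Say that $T\subseteq E_G$ \emph{qualifies} for $G$ if $v(T)\ge\theta_0\OPT(b_{-G})$ and, in lexicographic order,
\[
(v(T),\,-\min G)>(\OPT(b_H),\,-\min H)\qquad\text{for every group }H\ne G.
\]
The \emph{sole-supplier mechanism} offers $G$ its cheapest qualifying set at payment $1$, provided that such a set exists and has reported cost at most $1$. Otherwise it offers $(\emptyset,0)$.

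Only the group with the largest pair $(\OPT(b_G),-\min G)$ can have an affordable qualifying set, so the budget is respected. A set that qualifies for a part of a cartel $C$ also qualifies for $C$ when it bids as one group. Qualification does not depend on the group's own reported costs. The mechanism is therefore cartel-proof.

If $\theta>\theta_0$, then the best affordable set of the cartel with the largest pair qualifies. The mechanism then obtains at least $\theta_0\OPT^-$.

For part (a), fix a small constant $\varepsilon$ for which Theorem~\ref{thm:add}(b) guarantees $\OPT/4$, and put $\theta_0=\varepsilon^5$. Run the Residual Mechanism or the sole-supplier mechanism with probability $1/2$ each. The first covers the case $\theta\le\theta_0$, and the second covers $\theta>\theta_0$.

For part (b), use the Ledger Mechanism in the same way, with $\theta_0=1/(128L)$. The mixture obtains at least $\OPT^-/(256L)$. The Ledger Mechanism is relied on only when $\theta\le\theta_0$, and honesty is then an equilibrium in it.

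For optimality, suppose that a mechanism obtains $\OPT^-/L'$ in all markets, where $L'$ is a positive integer. It then obtains $\OPT/(2L')$ whenever $\theta\le1/(2L')$. If such a mechanism is $K$-cartel-proof in expectation and exists for every coverage function, Theorem~\ref{thm:lower} forces $K<e^{288L'^2}$. Hence $L'=\Omega(1+\sqrt{\log K})$. \qed

\section{Proof of Theorem~\ref{thm:xos}}\label{app:xos}

Let $N=2L$. Take $N^2+1$ disjoint blocks $A_j$ of $N$ single-task agents each, for a total of at most $10L^3$ agents. Let $v(S)=\max_j|S\cap A_j|$. Suppose that a mechanism as in the theorem exists. As in Appendix~\ref{app:lower}, we may assume that it respects permutations within each block.

Consider the market in which each block is a cartel, with one agent of cost $0$ and all others of infinite cost. Each cartel can supply value $1$, and so can the outside groups. The incentive guarantee thus applies to every cartel.

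Suppose that the members of $A_j$ instead bid separately, each at cost $1/N$. The new profile is the honest profile of a market with $\OPT=N$ and $\theta=1/N$. The offered tasks therefore have expected value at least $N/L=2$. Their value is at most $1+Z$, where $Z$ counts the offered tasks in $A_j$. So $\E Z\ge1$.

By symmetry, the agent of $A_j$ with true cost $0$ is offered its task with probability at least $1/N$, at a payment of at least $1/N$. The cartel can accept this offer and refuse the others. Each honest cartel must therefore be paid at least $1/N^2$ in expectation. There are $N^2+1$ cartels, so the budget is exceeded. \qed

\end{document}
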